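# The Exact Price of Width in Multi-Output Neural Networks: Sharp Limits on Representer Theorems and Network Compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The representer theorem of Shenouda, Parhi, Lee, and Nowak shows that $\min\{N^2,ND\}$ neurons attain the optimal weight-decay cost on $N$ samples with $D$ outputs. This paper determines exactly what is lost, in the worst case, when only $\alpha N$ neurons are available. For ReLU networks, the smallest sum of squared weights of an interpolant grows by the factor $\sqrt{\alpha/(\alpha-1)}$. The upper bound adapts a known deletion argument. The main contribution is the matching lower bound, which applies to every network of the given width, with freely chosen input weights. One dataset with two-dimensional inputs nearly attains it at all widths simultaneously, and the number of outputs stays fixed as $N$ grows. The same factor is exact for the variation norms of the sigmoid, tanh, GELU, SiLU, and softplus activations. We also find the exact curve for weight decay with higher powers of the ReLU. The examples are built from point–line configurations of large girth, on which no selection of neurons is better conditioned than a random matrix.

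## 1 Introduction

Shenouda et al. (2024) studied multi-output networks through vector-valued variation spaces. They proved that $\min\{N^2,ND\}$ neurons suffice to solve data-fitting problems over these spaces. They also proved that a layer of an optimal deep network can be compressed to $r_\Phi r_\Psi$ neurons without increasing the weight-decay objective, where $r_\Phi$ and $r_\Psi$ are the ranks of its post-activation and output features. On the other hand, $r_\Phi$ neurons already reproduce the training outputs if the size of the weights is ignored.

This paper describes the range between these extremes. Its difficulty is that a network chooses its features from a continuum. A lower bound for the multi-task lasso with a fixed feature matrix does not exclude better neurons elsewhere. We construct datasets on which all possible neurons can be controlled at once, accurately enough to identify the constant.

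### 1.1 Organization and Main Contributions

Section 2 defines the cost of a width constraint, and Section 3 gives the upper bound.

Section 4 contains the main results. Theorem 2 shows that the upper bound is asymptotically exact for weight decay with every non-polynomial homogeneous activation of integer degree. For the ReLU, the width needed to guarantee a cost within a factor $1+\eta$ of optimal is asymptotic to $\frac{(1+\eta)^2}{\eta(2+\eta)}N$. For the squared ReLU, the width needed to guarantee the exact optimum is asymptotic to $2N$. Theorem 7 treats the variation norm for a broad class of activations that need not be homogeneous.

Section 5 presents the construction, and Section 6 discusses earlier work. The longer proofs are in the appendices.

## 2 Weight Decay and the Cost of a Width Constraint

Let $(x_i,y_i)_{i=1}^N\subset\mathbb R^d\times\mathbb R^D$ be a dataset, write $\bar x=(x,1)$, and consider networks
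$$f(x)=\sum_{k=1}^K v_k\,\sigma(w_k^T\bar x).$$
Vector norms are Euclidean. Taking infima over networks with $f(x_i)=y_i$ for all $i$, define
$$R_K=\inf\sum_{k=1}^K\big(\|v_k\|^2+\|w_k\|^2\big),\qquad S_K=\inf_{\|w_k\|=1}\ \sum_{k=1}^K\|v_k\|.$$
Both are nonincreasing in $K$, with limits $R_\infty$ and $S_\infty$. By the representer theorem (Shenouda et al., 2024, Theorem 5), $S_\infty$ is the least variation norm of an interpolant.

We call $\sigma$ *homogeneous of degree $m$* if $\sigma(\gamma t)=\gamma^m\sigma(t)$ for all $\gamma>0$. Throughout, $m$ is a positive integer. For $a>0$,
$$\min_{\tau>0}\Big(\frac{a^2}{\tau}+\tau^{1/m}\Big)=c_m\,a^{2/(m+1)},\qquad c_m=(m+1)\,m^{-m/(m+1)},\tag{1}$$
and the minimizer satisfies $\tau^{1/m}=ma^2/\tau$. Thus, if $\|w_k\|=1$ for all $k$, the least sum of squared weights obtainable by rescaling neurons is
$$\mathcal R_m(V)=c_m\sum_k\|v_k\|^{2/(m+1)},\qquad V=[v_1\cdots v_K].$$
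For $m=1$ this is the familiar balance property, and $R_K=2S_K$.

All our results are expressed through the function
$$F_m(\alpha)=c_m\inf_{1<\beta\le\alpha}\Big(\frac{\beta^m}{\beta-1}\Big)^{1/(m+1)},\qquad 1<\alpha\le\infty.$$
It is continuous and nonincreasing, with $F_m(\infty)>0$. We have $F_1(\alpha)=2\sqrt{\alpha/(\alpha-1)}$. For $m\ge2$, it decreases strictly up to $\alpha=m/(m-1)$ and is constant afterward.

## 3 Compression by Deleting Neurons

The following bound adapts the greedy removal argument of de Hoog and Mattheij (2007) and Avron and Boutsidis (2013) to neurons that can be rescaled.

**Theorem 1.** *Let $\Psi=\sum_{k=1}^{K_1}v_k\phi_k^T$, where the vectors $\phi_k$ span a space of dimension at most $r$. For each integer $K_0$ with $r<K_0\le K_1$, there is a matrix $V'$ with at most $K_0$ nonzero columns such that $\Psi=\sum_kv_k'\phi_k^T$ and*
$$\mathcal R_m(V')\le\frac{F_m(K_0/r)}{F_m(K_1/r)}\,\mathcal R_m(V).$$

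**Proof.** By induction, it suffices to pass from $K$ terms to $K-1>r$ terms. We may assume that $V$ minimizes $\mathcal R_m$ subject to the constraint and has no zero column.

Choose $\tau_k$ by (1) with $a=\|v_k\|$. Put $\tilde v_k=v_k/\sqrt{\tau_k}$, $a_k=\|\tilde v_k\|^2$, and $A=\sum_k a_k$. Then $\tau_k^{1/m}=ma_k$ and $\mathcal R_m(V)=(m+1)A$. Let $\tilde\Phi$ have rows $\sqrt{\tau_k}\,\phi_k^T$, and let $P$ be the orthogonal projector onto $\ker\tilde\Phi^T$. Minimality gives $\tilde VP=0$. The diagonal entries $p_k$ of $P$ sum to at least $K-r$.

If $p_k>0$, the matrix $\tilde V-\tilde v_ke_k^TP/p_k$ satisfies the same constraint and has zero $k$th column. Its squared Frobenius norm is $A+a_k/p_k$. Deleting neuron $k$ therefore increases $\mathcal R_m$ by at most $a_k(1/p_k-m)$. Define
$$\vartheta(u)=\Big(\frac1{u-r}-\frac mu\Big)_+ .$$

We claim that some deletion increases $\mathcal R_m$ by at most $\vartheta(K)A$. This is clear if some $p_k\ge1/m$. Otherwise $p:=(K-r)/K<1/m$. If the claim failed, then $a_k>\vartheta(K)A\,p_k/(1-mp_k)$ for every $k$. The function $t/(1-mt)$ is convex and increasing on $[0,1/m)$, so summing would give
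$$A>\vartheta(K)A\,\frac{Kp}{1-mp}=A,$$
a contradiction.

Finally, $\vartheta$ is nonincreasing and $-\frac{d}{du}\log F_m(u/r)=\vartheta(u)/(m+1)$. Hence
$$1+\frac{\vartheta(K)}{m+1}\le\exp\int_{K-1}^K\frac{\vartheta(u)}{m+1}\,du=\frac{F_m((K-1)/r)}{F_m(K/r)}.\qquad\blacksquare$$

The theorem applies, with $r=r_\Phi\le N$, to any homogeneous layer of a deep network. Its case $m=1$ also gives, for every activation function,
$$S_K\le\sqrt{\frac K{K-N}}\;S_\infty\qquad(K>N).\tag{2}$$

## 4 Sharp Lower Bounds for Multi-Output Networks

The procedure above never changes the direction of an input weight. We now show that optimizing all the weights gives no improvement in the worst case.

### 4.1 Weight Decay

**Theorem 2.** *Let $\sigma$ be homogeneous of degree $m$ and not a polynomial. For every $\epsilon\in(0,1)$, there are integers $D$ and $N_0$ with the following property. For each multiple $N$ of $N_0$, there is a dataset of $N$ points in $\mathbb R^2\times\mathbb R^D$ such that*
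$$(1-\epsilon)\,N\,F_m(K/N)\ \le\ R_K\ \le\ (1+\epsilon)\,N\,F_m(K/N)$$
*for all integers $K\ge(1+\epsilon)N$.*

The proof is in Appendix C. The case $m=1$ includes the ReLU, the leaky ReLU, and the absolute value.

**Corollary 3.** *Let $\sigma$ be as in Theorem 2 and let $1<\alpha<\beta\le\infty$. Over all datasets for which the denominator is positive and finite,*
$$\sup\frac{R_{\lceil\alpha N\rceil}}{R_{\lfloor\beta N\rfloor}}=\frac{F_m(\alpha)}{F_m(\beta)}.$$
*The supremum is unchanged if $d=2$ is required. In particular, for the ReLU,*
$$\sup\frac{R_{\lceil\alpha N\rceil}}{R_\infty}=\sqrt{\frac\alpha{\alpha-1}}.$$

**Proof.** The upper bound is Theorem 1 with $r=N$. For the lower bound, let $N\to\infty$ and then $\epsilon\to0$ in Theorem 2. ∎

Some values of the worst-case ratio $F_m(\alpha)/F_m(\infty)$ are shown below.

| Width | $1.1N$ | $1.5N$ | $2N$ | $4N$ | $10N$ |
|---|---|---|---|---|---|
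| ReLU | 3.32 | 1.73 | 1.41 | 1.15 | 1.05 |
| Squared ReLU | 1.45 | 1.04 | 1 | 1 | 1 |

For $m\ge2$, we also obtain the sharp representer width for regularized training.

**Corollary 4.** *Let $\sigma$ be as in Theorem 2, with $m\ge2$. For any loss and any $\lambda>0$, the infimum of*
$$\sum_i\mathcal L(y_i,f(x_i))+\frac\lambda2\sum_k\big(\|v_k\|^2+\|w_k\|^2\big)$$
*over all widths equals its infimum at width $\lceil mN/(m-1)\rceil$. For every $c<m/(m-1)$, there are arbitrarily large datasets with $d=2$ on which width $\lfloor cN\rfloor$ is strictly suboptimal for the squared loss and all sufficiently small $\lambda$.*

**Proof.** The first statement follows from Theorem 1. For the second, we may assume $c>1$. Theorem 2 supplies datasets with $R_{\lceil mN/(m-1)\rceil}<R_{\lfloor cN\rfloor}<\infty$.

At a fixed width $K$ with $R_K<\infty$, minimizers have squared norm at most $R_K$ and loss at most $\lambda R_K/2$. Their limit points as $\lambda\to0$ interpolate the data. Thus $2/\lambda$ times the optimal objective tends to $R_K$, and the strict inequality persists for small $\lambda$. ∎

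**Remark 5.** Theorem 2 remains true if biases are not penalized, or if an unpenalized affine skip connection is added. Its lower bound charges only the output weights and the first coordinate of each input weight, and uses only constraints that annihilate affine functions.

**Remark 6.** For $m=1$, two input dimensions are necessary, because $R_{6N}=R_\infty$ when $d=1$. Indeed, the weight plane splits into at most $2N$ sectors on which the feature vector is linear in $w$. By Carathéodory's theorem, three rescaled neurons per sector preserve $\sum_k w_kw_k^T$ in that sector. This preserves both $\sum_k\|w_k\|^2$ and $\sum_k\phi_k\phi_k^T$, and the latter determines the least possible output-weight norm.

### 4.2 Variation Spaces with General Activations

The factor in (2) is also exact without homogeneity.

**Theorem 7.** *Let $\sigma$ be Lipschitz and not affine, with a derivative of bounded variation on $\mathbb R$. For every $\epsilon\in(0,1)$, there are $D$ and $N_0$ such that, for each multiple $N$ of $N_0$, some dataset of $N$ points in $\mathbb R^3\times\mathbb R^D$ satisfies*
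$$(1-\epsilon)\,N\sqrt{\frac K{K-N}}\ \le\ S_K\ \le\ N\sqrt{\frac K{K-N}}$$
*for all integers $K\ge(1+\epsilon)N$.*

The proof is in Appendix D. The hypothesis covers the sigmoid, tanh, GELU, SiLU, and softplus. Each of their variation spaces therefore has the same worst-case ratio $\sqrt{\alpha/(\alpha-1)}$ at width $\alpha N$.

## 5 Point–Line Configurations and the Multi-Task Lasso

The number $\alpha/(\alpha-1)$ is the limiting mean inverse eigenvalue of the sample covariance of $\alpha r$ standard Gaussian vectors in $\mathbb R^r$ (Marchenko and Pastur, 1967). A network could hope to do better by selecting nearly orthogonal features. Our construction prevents this.

We place the inputs in tight clusters and take finite differences within each cluster. A neuron then affects only the clusters that its zero line crosses. The clusters are arranged so that every line crossing more than two of them belongs to a locally tree-like system.

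### 5.1 The Configuration

Given a finite set $\mathcal C\subset\mathbb R^2$ of *centers*, call a line *rich* if it contains at least three centers.

**Definition 8.** A nonempty set $\mathcal C$ is a *$(q,\Delta,g)$-configuration* if every rich line contains exactly $q$ centers, every center lies on exactly $\Delta$ rich lines, and the incidence graph of centers and rich lines has no cycle of length at most $2g$.

**Lemma 9.** *A $(q,\Delta,g)$-configuration exists for all $q\ge3$ and $\Delta,g\ge2$.*

The proof is in Appendix A. Fix such a configuration $\mathcal C_0$, and let $\mathcal C$ be the union of $L$ generic translates of it. No collinear triple meets two different copies, so $\mathcal C$ is again a $(q,\Delta,g)$-configuration.

Attach a block of $n$ coordinates to every center, and put $D=n|\mathcal C_0|$ and $r=LD$. A vector $u\in\mathbb R^r$ has blocks $u_c\in\mathbb R^n$. We call it *$\Lambda$-admissible* if $\|u_c\|\le q^{-1/2}$ for all $c$ and one of the following holds.

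- It is *short*: at most two blocks are nonzero.
- It is *long*: it is not short, it is supported on a rich line with consecutive centers $c_1,\dots,c_q$, and $\sum_i\|u_{c_{i+1}}-u_{c_i}\|\le\Lambda q^{-1/2}$.

In either case $\|u\|\le1$.

### 5.2 A Lower Bound for All Admissible Features

**Proposition 10.** *Fix $m,n,\Lambda$, $\alpha\in(1,2]$, and $\eta\in(0,1)$. There are $q,\Delta,g$ and $\xi>0$, with $q/\Delta\le\xi^2/4$, such that the following holds for every $L$. Suppose that $K\ge\alpha r$, that $u_1,\dots,u_K$ are $\Lambda$-admissible, and that $v_k\in\mathbb R^D$ satisfy*
$$\sum_{k=1}^Kv_ku_k^T=[\Psi_1\ \cdots\ \Psi_L],\qquad\sum_{j=1}^L\|\Psi_j-I_D\|_F^2\le\xi^2r.$$
*Then $\mathcal R_m(V)\ge(1-\eta)\,r\,F_m(K/r)$.*

The proof is in Appendix B. We pair this lower bound with a wide representation of small variation norm, which will generate the labels.

We use the theorem of Kiefer and Wolfowitz (1960) in the following form. If a map $\mathbf B$ has compact range spanning $\mathbb R^n$, then there are an invertible matrix $A$ and a finitely supported probability measure $\pi$ on its domain such that $\psi=A\mathbf B$ satisfies
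$$\|\psi(\omega)\|\le1\ \text{ for all }\omega,\qquad\sum_\omega\pi(\omega)\,\psi(\omega)\psi(\omega)^T=I_n/n.\tag{3}$$
Taking traces shows that $\|\psi\|=1$ on the support of $\pi$.

For a rich line $\ell$ and $\omega\in\operatorname{supp}\pi$, let $u_{\ell,\omega}\in\mathbb R^r$ have block $q^{-1/2}\psi(\omega)$ at each center of $\ell$ and zero elsewhere. Let $v_{\ell,\omega}\in\mathbb R^D$ be $(nq/\Delta)\pi(\omega)$ times the restriction of $u_{\ell,\omega}$ to the copy containing $\ell$.

**Lemma 11.** *We have $\sum_{\ell,\omega}\|v_{\ell,\omega}\|=r$ and $\sum_{\ell,\omega}v_{\ell,\omega}u_{\ell,\omega}^T=[\Psi_0\ \cdots\ \Psi_0]$, where $\|\Psi_0-I_D\|_F^2\le Dq/\Delta$.*

**Proof.** There are $|\mathcal C|\Delta/q$ rich lines, which gives the first identity. By (3), $\Psi_0=\Delta^{-1}\sum_\ell\mathbf 1_\ell\mathbf 1_\ell^T\otimes I_n$, where $\ell$ ranges over one copy. This matrix has unit diagonal. Each row has $\Delta(q-1)$ other nonzero entries, all equal to $1/\Delta$. ∎

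## 6 Related Work

### 6.1 Width Bounds for Weight Decay

Jacot et al. (2022) proved that $N(N+1)$ neurons per layer attain the weight-decay optimum, and gave a dataset that requires $N^2/4$. Remark 6 uses their idea of applying Carathéodory's theorem to covariances. Their example and the bounds of Shenouda et al. (2024) concern exact optimality, and do not determine the loss at smaller widths. Nakhleh et al. (2024) described the multi-output solutions for univariate inputs. Nakhleh and Nowak (2025) showed that $\ell^p$ path-norm penalties with $p<1$ select at most $N$ neurons for a single output.

### 6.2 Subset Selection and Optimal Design

The multi-task lasso is closely related to A-optimal design (Sagnol and Pauwels, 2019). Nikolov et al. (2018) showed that the integrality gap of A-optimal design with $K$ repetitions in dimension $r$ is exactly $K/(K-r+1)$. Their upper bound essentially contains (2). Their lower bound, like those of Avron and Boutsidis (2013), concerns prescribed vectors that cannot be freely rescaled. Theorems 2 and 7 allow arbitrary rescaling and the entire continuum of neurons. The deletion step in Theorem 1 is also the update of Hassibi and Stork (1992).

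### 6.3 Large Girth and Resolvents

Srivastava and Trevisan (2018) used large girth to prove lower bounds for weighted spectral sparsifiers. Our leave-one-out computation is in the tradition of resolvent recursions on trees (Bordenave and Lelarge, 2010), and uses the polynomial approximation idea of Demko et al. (1984).

Mirzaei et al. (2019) built planar incidence graphs of large girth by projecting from higher dimensions. We additionally need regularity and the absence of unintended collinear triples. We obtain both from the mod-2 homology cover, which Arzhantseva et al. (2012) and Ostrovskii (2012) used to embed graphs of large girth.

## 7 Conclusion

We determined the worst-case cost of restricting a multi-output network to $\alpha N$ neurons, for every $\alpha>1$. For ReLU weight decay, and for the variation norms of the standard activations, it is the factor $\sqrt{\alpha/(\alpha-1)}$. No compression or retraining method can guarantee a smaller factor.

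The examples have tightly clustered inputs. Their output dimension, although independent of $N$, is a very large function of $\epsilon$. Some dependence is necessary for the ReLU, since $R_{ND}=R_\infty$. We have not determined the exact curve for a prescribed small number of outputs.

## Appendix A. Proof of Lemma 9

Füredi et al. (1995) proved that finite biregular bipartite graphs exist with any prescribed degrees at least two and arbitrarily large girth. Take a connected such graph $\Gamma$ of girth greater than $2g$, with parts $\mathcal A$ of degree $\Delta$ and $\mathcal B$ of degree $q$. Fix $o\in\mathcal A$.

For a vertex $u$, let $\mathcal F_u$ consist of the edge sets whose set of odd-degree vertices is $\{o\}\triangle\{u\}$. For every edge $uu'$, join $F\in\mathcal F_u$ to $F\triangle\{uu'\}\in\mathcal F_{u'}$. The resulting finite graph covers $\Gamma$, so it has the same degrees and no smaller girth. Call its vertices over $\mathcal A$ *points* and those over $\mathcal B$ *abstract lines*.

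The stars $E_b$ of edges at $b\in\mathcal B$ partition the edges of $\Gamma$. Choose algebraically independent reals $t_{b,S}$, for $b\in\mathcal B$ and $S\subseteq E_b$. Map each point $F$ to
$$(t_{b,\,F\cap E_b})_{b\in\mathcal B}\in\mathbb R^{\mathcal B}.$$
This map is injective. The $q$ points of an abstract line over $b$ differ only in coordinate $b$, so they are collinear.

Conversely, take three distinct collinear points. In each coordinate their values are either all equal or all distinct. Two coordinates of the second kind would give a nontrivial polynomial relation among six of the $t_{b,S}$. Hence the points differ in only one coordinate $b$.

Let $F\in\mathcal F_a$ and $F'\in\mathcal F_{a'}$ be two of these points. Then $F\triangle F'$ is a nonempty subset of $E_b$ whose odd-degree vertices form $\{a\}\triangle\{a'\}$. It must equal $\{ab,a'b\}$. Thus $F'$ lies on the abstract line $F\triangle\{ab\}$, and the same holds for the third point.

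Two abstract lines share at most one point, so the rich lines are exactly the abstract lines. A generic linear map to $\mathbb R^2$ keeps the points distinct and creates no collinear triple. ∎

## Appendix B. Proof of Proposition 10

**Step (i): Reduction and choice of parameters.** By Theorem 1, it suffices to treat $K=\lceil\alpha r\rceil\le2r$. Put $C_0=F_m(\alpha)$. We may assume $\mathcal R_m(V)\le C_0r$, since otherwise there is nothing to prove.

Choose $\theta\in(0,1)$ so small that
$$(1-\theta)F_m\big(\beta/(1-\theta)\big)-3\theta\ge(1-\eta)F_m(\beta)\qquad(\alpha\le\beta\le2).\tag{4}$$
Set $z=\theta/(C_0+2)$ and $\xi=\theta z/2$. Choose large integers $T,J,\kappa,q,\Delta,g$, in this order, with $J$ dividing $q$ and $\Delta\ge4q/\xi^2$, so that
$$\frac1z\Big(\frac{2C_0}{T^{1/m}}+\frac{2Jn}\kappa\Big)+\frac1{z^2}\Big(\frac{4T\Lambda^2}J+\frac{8T}q\Big)\le\theta,\tag{5}$$
$$\frac{2T}{z^2}\Big(\sqrt{\kappa/q}+2(1-z/\rho)^g\Big)\le\theta,\qquad\rho:=\Delta\kappa T+z.\tag{6}$$

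Discard terms with $v_k=0$. Using (1), replace $(v_k,u_k)$ by $(v_k/\sqrt{\tau_k},\sqrt{\tau_k}\,u_k)$. In the new notation, $u_k/\sqrt{\tau_k}$ is admissible, and the quantity to be bounded is
$$C=\sum_k\|v_k\|^2+\sum_k\tau_k^{1/m}\le C_0r.$$

**Step (ii): From output weights to a resolvent.** Let $u^{(j)}$ denote the part of $u$ supported on copy $j$. Define
$$M=\sum_{k\text{ long}}u_ku_k^T+2\sum_{k\text{ short}}\sum_ju_k^{(j)}(u_k^{(j)})^T.$$
Then $G=(M+zI)^{-1}$ is block diagonal over the copies, with blocks $G_1,\dots,G_L$. Put $X=[G_1\ \cdots\ G_L]$. A long vector meets one copy and a short vector meets at most two, so
$$\sum_k\|Xu_k\|^2\le\operatorname{tr}(GMG)\le\operatorname{tr}G.$$
Sum the inequalities $\|v_k\|^2\ge2\langle v_k,Xu_k\rangle-\|Xu_k\|^2$. Since $\|G\|_F\le\sqrt r/z$, this gives
$$\sum_k\|v_k\|^2\ge2\sum_j\langle\Psi_j,G_j\rangle-\operatorname{tr}G\ge\operatorname{tr}G-\frac{2\xi r}z=\operatorname{tr}G-\theta r.\tag{7}$$

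**Step (iii): Discarding exceptional neurons.** For positive semidefinite matrices with $M\preceq M_0+E_1+E_2$, we have
$$\operatorname{tr}(M+zI)^{-1}\ge\operatorname{tr}(M_0+zI)^{-1}-\frac{\operatorname{rank}E_1}z-\frac{\operatorname{tr}E_2}{z^2}.\tag{8}$$
Indeed, adding $E_1$ changes the resolvent by a matrix of rank at most $\operatorname{rank}E_1$ and norm at most $1/z$. The resolvent identity bounds the effect of $E_2$.

We remove three groups of neurons in turn.

1. At most $C_0r/T^{1/m}$ neurons have $\tau_k>T$. Their contribution to $M$ has rank at most $2C_0r/T^{1/m}$.
2. The remaining short vectors contribute trace at most $8Tr/q$.
3. Call a rich line *crowded* if it supports more than $\kappa$ remaining vectors. There are at most $2r/\kappa$ crowded lines, and we remove all their vectors.

To estimate the third contribution, divide a crowded line into $J$ consecutive groups of $q/J$ centers. For a vector $u$ on this line, let $u'$ replace every block by the first block in its group. The vectors $u'$ lie in a space of dimension $Jn$. The variation bound gives $\|u-u'\|^2\le T\Lambda^2/J$. Since
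$$uu^T\preceq2u'u'^T+2(u-u')(u-u')^T,$$
the third contribution is dominated by a matrix of rank at most $2Jnr/\kappa$ plus a matrix of trace at most $4T\Lambda^2r/J$, both positive semidefinite.

What remains is $M_0=\sum_\ell U_\ell U_\ell^T$. Here $U_\ell$ has $K_\ell\le\kappa$ columns, all supported on $\ell$, with blocks of squared norm at most $T/q$. Put $G_0=(M_0+zI)^{-1}$. By (5), (7), and (8),
$$\sum_k\|v_k\|^2\ge\operatorname{tr}G_0-2\theta r.\tag{9}$$

**Step (iv): Removing one line.** Let $\mathcal G$ be the block-diagonal part of $G_0$, now with one $n\times n$ block per center. Fix $\ell$, write $U=U_\ell$, and let $\Pi$ project onto the blocks of $\ell$. Define
$$G^\ell=(M_0-UU^T+zI)^{-1},\qquad Z=\Pi G^\ell U.$$
We claim that
$$\|Z-\mathcal GU\|_F\le\frac{\sqrt{K_\ell T}}z\Big(\sqrt{\kappa/q}+2(1-z/\rho)^g\Big).\tag{10}$$

Let $\mathcal G^\ell$ be the block-diagonal part of $G^\ell$. The matrix $G^\ell-G_0$ has rank at most $\kappa$ and norm at most $1/z$. Thus every column $u$ of $U$ satisfies
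$$\|(\mathcal G^\ell-\mathcal G)u\|^2\le\frac Tq\,\|G^\ell-G_0\|_F^2\le\frac{T\kappa}{qz^2}.$$

Every center lies on $\Delta$ rich lines, so $M_0\preceq\Delta\kappa T I$. The spectrum of $W=M_0-UU^T+zI$ therefore lies in $[z,\rho]$. Hence
$$W'=\rho^{-1}\sum_{i=0}^{g-1}(I-W/\rho)^i\quad\text{satisfies}\quad\|G^\ell-W'\|\le z^{-1}(1-z/\rho)^g.$$
A nonzero block of $W'$ between distinct centers of $\ell$ would require a chain of at most $g-1$ other rich lines joining them. Together with $\ell$, this would give a cycle of length at most $2g$. So $\Pi W'\Pi$ is block diagonal, and
$$\|\Pi G^\ell\Pi-\mathcal G^\ell\Pi\|\le2z^{-1}(1-z/\rho)^g.$$
Since $\|u\|\le\sqrt T$, the two estimates prove (10). We also have $\|Z\|_F\le\sqrt{K_\ell T}/z$.

**Step (v): An inequality for leverage scores.** Multiply $U$ on the right by an orthogonal matrix so that its columns are orthogonal, and delete zero columns. This preserves $UU^T$ and both Frobenius norms in Step (iv). Write $U^TU=\Sigma=\operatorname{diag}(s_j)$.

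The $s_j$ are the nonzero eigenvalues of the original Gram matrix, whose spectrum majorizes its diagonal. By concavity, $\sum_js_j^{1/m}\le\sum_k\tau_k^{1/m}$, where $k$ ranges over the neurons on $\ell$.

Put $Q=U^TG^\ell U=U^TZ$. Then
$$G_0U=G^\ell U(I+Q)^{-1},\qquad H:=U^TG_0U=Q(I+Q)^{-1}.$$
Let $h_j=H_{jj}\in(0,1)$. Since $U\Sigma^{-1}U^T$ is an orthogonal projector, $Z^TZ\succeq Q\Sigma^{-1}Q$. Therefore
$$\langle Z,Z(I+Q)^{-1}\rangle\ge\operatorname{tr}\big(\Sigma^{-1}H^2(I-H)^{-1}\big)\ge\sum_j\frac{h_j^2}{s_j(1-h_j)}.\tag{11}$$
The last step is Jensen's inequality for the convex function $h^2/(1-h)$ in the spectral decomposition of $H$.

Because $\mathcal GU$ is supported on $\ell$, we have $\langle\mathcal GU,G_0U\rangle=\langle\mathcal GU,Z(I+Q)^{-1}\rangle$. This differs from the left side of (11) by at most $\|Z-\mathcal GU\|_F\|Z\|_F$. By (6) and (10), these errors sum to at most $\theta r$ over all lines.

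From now on, let $j$ range over the columns of all the matrices $U_\ell$. There are at most $K$ of them. Since $\operatorname{tr}(\mathcal GG_0)\ge0$,
$$\operatorname{tr}G_0=\operatorname{tr}\big(\mathcal GG_0(M_0+zI)\big)\ge\sum_\ell\langle\mathcal GU_\ell,G_0U_\ell\rangle\ge\sum_j\frac{h_j^2}{s_j(1-h_j)}-\theta r.\tag{12}$$

**Step (vi): The scalar minimization.** Combining (9), (12), and (1) gives
$$C+3\theta r\ge\sum_j\Big(\frac{h_j^2}{s_j(1-h_j)}+s_j^{1/m}\Big)\ge c_m\sum_jh_j\,\chi(h_j),$$
where $\chi(h)=\big(h^{m-1}(1-h)\big)^{-1/(m+1)}$. This function is log-convex, hence convex.

By (9), $\operatorname{tr}G_0\le(C_0+2)r$. Thus
$$r':=\sum_jh_j=\operatorname{tr}(G_0M_0)=r-z\operatorname{tr}G_0\ge(1-\theta)r.$$
By Cauchy–Schwarz, $\bar h=\sum_jh_j^2/r'$ lies in $[r'/K,1)$. Also $\chi(1/\beta)=(\beta^m/(\beta-1))^{1/(m+1)}$. Jensen's inequality with weights $h_j/r'$ now yields
$$C+3\theta r\ge c_mr'\chi(\bar h)\ge r'F_m(K/r')\ge(1-\theta)\,r\,F_m\Big(\frac K{(1-\theta)r}\Big).$$
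The proposition follows from (4). ∎

## Appendix C. Proof of Theorem 2

**Step (i): Parameters.** Write $\sigma(t)=at^m+bt_+^m$. Since $\sigma$ is not a polynomial, $b\ne0$. Choose $\eta\in(0,\epsilon)$ such that
$$(1-\eta)^2F_m\big(\beta/(1-\eta)\big)\ge(1-\epsilon)F_m(\beta)\qquad(\beta\ge1+\epsilon).\tag{13}$$
This is possible because $F_m$ is continuous with a positive limit at infinity. Choose $n$ with $n/(n+m+1)\ge1-\eta$, and define
$$B(t)=\sum_{i=0}^{m+1}(-1)^{m+1-i}\binom{m+1}i(t+i)_+^m,\qquad\mathbf B(t)=\big(B(t+j)\big)_{j=0}^{n-1}.$$
The function $B$ is a nonzero continuous spline supported on $[-m-1,0]$. Its translates are linearly independent. Thus the range of $\mathbf B$ is compact and spans $\mathbb R^n$.

Take $\psi=A\mathbf B$ and $\pi$ as in (3). The curve $\psi$ vanishes outside $[-n-m,0]$ and has finite length $\Lambda$. Apply Proposition 10 with $\alpha=1+\epsilon$, and fix $\mathcal C_0$. This determines $D$.

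**Step (ii): The inputs.** Form $\mathcal C$ from $L$ copies, and write $p_c$ for the position of center $c$. Rotate the plane so that no rich line is horizontal. Then contract the first coordinate, so that every rich line has an equation $x_1+\mu_\ell x_2+\nu_\ell=0$ with $\mu_\ell$ and $\nu_\ell$ as small as desired.

For small $\delta>0$, take the inputs
$$x_{c,j}=p_c+(j\delta,0),\qquad c\in\mathcal C,\quad 0\le j\le n+m.$$
Their number is $N=L|\mathcal C_0|(n+m+1)$, so $(1-\eta)N\le r\le N$. Let $N_0=\max\{1,m-1\}\,|\mathcal C_0|(n+m+1)$. Choose $\delta$ so small that no line meets the segments $[x_{c,0},x_{c,n+m}]$ of three noncollinear centers.

Let $\phi(w)\in\mathbb R^N$ have entries $\sigma(w^T\bar x_{c,j})$. Let $\mathcal D:\mathbb R^N\to\mathbb R^r$ take forward differences of order $m+1$ in each cluster, and multiply the resulting block by $A/(b\delta^m\sqrt q)$.

If the first coordinate $w_1$ is zero, then $\mathcal D\phi(w)=0$. Otherwise $w^T\bar x_{c,j}=\delta w_1(t_c+j)$, where $t_c=w^T\bar p_c/(\delta w_1)$. The differences annihilate polynomials of degree at most $m$, and $(-t)_+^m=(-1)^m(t^m-t_+^m)$. Hence
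$$\mathcal D\phi(w)=\pm|w_1|^m\,u(w),\qquad u(w)_c=q^{-1/2}\psi(t_c),\tag{14}$$
with the positive sign when $w_1>0$.

A block of $u(w)$ is nonzero only if the neuron's zero line meets the corresponding segment. So its support has at most two centers or lies on a rich line. Along a rich line, $t_c$ is monotone. Therefore $u(w)$ is $\Lambda$-admissible.

**Step (iii): The labels and the upper bound.** For $t\in\operatorname{supp}\pi$, put $w_{\ell,t}=(1,\mu_\ell,\nu_\ell+\delta t)$. Then $t_c=t$ at all $q$ centers of $\ell$. These blocks are nonzero, so no other block is. Thus $\mathcal D\phi(w_{\ell,t})=u_{\ell,t}$. We may assume $\|w_{\ell,t}\|^2\le1+\eta$.

Define the label matrix by
$$Y=\sum_{\ell,t}v_{\ell,t}\,\phi(w_{\ell,t})^T.$$
By Lemma 11, $S_\infty\le(1+\eta)^{m/2}N$. For any integer $K'>N$, inequality (2), Hölder's inequality, and (1) give
$$R_{K'}\le c_m\,K'^{\frac{m-1}{m+1}}\,S_{K'}^{\frac2{m+1}}\le(1+\eta)\,N\,c_m\Big(\frac{\beta^m}{\beta-1}\Big)^{1/(m+1)},\qquad\beta=K'/N.$$
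Take $K'=K$ if $m=1$, and $K'=\min\{K,mN/(m-1)\}$ otherwise. This proves the upper bound.

**Step (iv): The lower bound.** Take any interpolating network with $K\ge(1+\epsilon)N$ neurons. Apply $\mathcal D$ to its outputs. By (14) and Lemma 11,
$$\sum_{k:\,w_{k,1}\ne0}\pm|w_{k,1}|^m\,v_k\,u(w_k)^T=Y\mathcal D^T=[\Psi_0\ \cdots\ \Psi_0].$$
Since $q/\Delta\le\xi^2/4$, Proposition 10 applies, after padding with zero terms. Together with (1) and (13), it gives
$$\sum_k\big(\|v_k\|^2+w_{k,1}^2\big)\ge c_m\sum_k\big(|w_{k,1}|^m\|v_k\|\big)^{2/(m+1)}\ge(1-\eta)\,rF_m(K/r)\ge(1-\epsilon)NF_m(K/N).\qquad\blacksquare$$

## Appendix D. Proof of Theorem 7

**Step (i): Parameters and inputs.** Choose $\eta$ as in (13) with $m=1$, and $n$ with $n/(n+2)\ge1-\eta$. The second derivative $\sigma''$ is a nonzero finite signed measure. For $|a|\le1$, put
$$B(t,a)=\sigma(t+2a)-2\sigma(t+a)+\sigma(t)=\int\big(|a|-|y-t-a|\big)_+\,d\sigma''(y).$$
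Then $|B(t,a)|\le|a|\,|\sigma''|([t-2,t+2])$. Moreover, $B(\cdot,a)$ is integrable and has total variation at most $2|\sigma''|(\mathbb R)$.

For some $a$, this function is not identically zero, and taking Fourier transforms shows that its translates are linearly independent. Thus $\mathbf B(t,a)=(B(t+ja,a))_{j=0}^{n-1}$ has compact range spanning $\mathbb R^n$. Take $\psi=A\mathbf B$ and $\pi$ as in (3). Let $\Lambda$ bound the lengths of all the curves $\psi(\cdot,a)$.

Apply Proposition 10 with $m=1$ and $\alpha=1+\epsilon$, and form and contract $\mathcal C$ as in Appendix C. For large $\gamma$, use the inputs
$$x_{c,j}=\gamma\bar p_c+(j,0,0)\in\mathbb R^3,\qquad0\le j\le n+1.$$
Here $N=LN_0$ with $N_0=|\mathcal C_0|(n+2)$. Let $\mathcal D$ take second differences in each cluster and multiply by $A/\sqrt q$. For a unit weight $w=(w',b)\in\mathbb R^3\times\mathbb R$, the vector $\mathcal D\phi(w)$ has blocks
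$$q^{-1/2}\psi(t_c,w_1),\qquad t_c=\gamma\,w'^T\bar p_c+b.$$

**Step (ii): All features are nearly admissible.** Given $\epsilon'>0$, choose $M$ such that $\|\psi(t,a)\|\le\epsilon'$ unless $|t|\le M$ and $|a|\ge1/M$. Every center with $\|\psi(t_c,w_1)\|>\epsilon'$ lies within $M(M+1)/\gamma$ of the line $\{p:w'^T\bar p=0\}$.

For large $\gamma$, these centers therefore number at most two or lie on a rich line. Setting all blocks outside that pair or line to zero gives an admissible vector. Hence the distance from $\mathcal D\phi(w)$ to the admissible vectors tends to zero as $\gamma\to\infty$, uniformly in $w$.

**Step (iii): The labels.** Let $\omega=(t,a)\in\operatorname{supp}\pi$, so that $a\ne0$. Put
$$a'=\frac{a}{\sqrt{1+\mu_\ell^2+\nu_\ell^2}},\qquad b=\sqrt{1-a^2},$$
and let $w_{\ell,\omega}$ be the normalization of $\big(a',\,a'\mu_\ell,\,a'\nu_\ell+(t-b)/\gamma,\,b\big)$.

As $\gamma\to\infty$, its first coordinate tends to $a'$. Also $t_c\to t$ on $\ell$, and $|t_c|\to\infty$ off $\ell$. By choosing first the contraction and then $\gamma$, we can thus make $\mathcal D\phi(w_{\ell,\omega})$ arbitrarily close to $u_{\ell,\omega}$.

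Define $Y=\sum_{\ell,\omega}v_{\ell,\omega}\phi(w_{\ell,\omega})^T$. Lemma 11 gives $S_\infty\le N$, and (2) proves the upper bound.

**Step (iv): The lower bound.** It suffices to consider interpolating networks with $\sum_k\|v_k\|\le N\sqrt{(1+\epsilon)/\epsilon}$. Replace each $\mathcal D\phi(w_k)$ by a nearby admissible vector $u_k$. By Steps (ii) and (iii), the parameters can be chosen so that, for all such networks,
$$\Big\|\sum_kv_ku_k^T-[\Psi_0\ \cdots\ \Psi_0]\Big\|_F\le\xi\sqrt r/2.$$
By Lemma 11, $[\Psi_0\ \cdots\ \Psi_0]$ is within $\xi\sqrt r/2$ of $[I_D\ \cdots\ I_D]$. Proposition 10 and (13) now give
$$2\sum_k\|v_k\|\ge(1-\epsilon)NF_1(K/N)=2(1-\epsilon)N\sqrt{\frac K{K-N}}.\qquad\blacksquare$$

## References

G. Arzhantseva, E. Guentner, and J. Špakula. Coarse non-amenability and coarse embeddings. *Geometric and Functional Analysis*, 22, 2012.

H. Avron and C. Boutsidis. Faster subset selection for matrices and applications. *SIAM Journal on Matrix Analysis and Applications*, 34, 2013.

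C. Bordenave and M. Lelarge. Resolvent of large random graphs. *Random Structures & Algorithms*, 37, 2010.

F. de Hoog and R. Mattheij. Subset selection for matrices. *Linear Algebra and its Applications*, 422, 2007.

S. Demko, W. Moss, and P. Smith. Decay rates for inverses of band matrices. *Mathematics of Computation*, 43, 1984.

Z. Füredi, F. Lazebnik, Á. Seress, V. Ustimenko, and A. Woldar. Graphs of prescribed girth and bi-degree. *Journal of Combinatorial Theory, Series B*, 64, 1995.

B. Hassibi and D. Stork. Second order derivatives for network pruning: Optimal Brain Surgeon. *NeurIPS*, 1992.

A. Jacot, E. Golikov, C. Hongler, and F. Gabriel. Feature learning in $L_2$-regularized DNNs: Attraction/repulsion and sparsity. *NeurIPS*, 2022.

J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 12, 1960.

V. Marchenko and L. Pastur. Distribution of eigenvalues for some sets of random matrices. *Mathematics of the USSR-Sbornik*, 1, 1967.

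M. Mirzaei, A. Suk, and J. Verstraëte. Constructions of point-line arrangements in the plane with large girth. arXiv:1911.11713, 2019.

J. Nakhleh and R. Nowak. Global minimizers of $\ell^p$-regularized objectives yield the sparsest ReLU neural networks. arXiv:2505.21791, 2025.

J. Nakhleh, J. Shenouda, and R. Nowak. The effects of multi-task learning on ReLU neural network functions. arXiv:2410.21696, 2024.

A. Nikolov, M. Singh, and U. Tantipongpipat. Proportional volume sampling and approximation algorithms for A-optimal design. arXiv:1802.08318, 2018.

M. Ostrovskii. Low-distortion embeddings of graphs with large girth. *Journal of Functional Analysis*, 262, 2012.

G. Sagnol and E. Pauwels. An unexpected connection between Bayes A-optimal designs and the group lasso. *Statistical Papers*, 60, 2019.

J. Shenouda, R. Parhi, K. Lee, and R. Nowak. Variation spaces for multi-output neural networks: Insights on multi-task learning and network compression. *Journal of Machine Learning Research*, 25, 2024.

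N. Srivastava and L. Trevisan. An Alon–Boppana type bound for weighted graphs and lowerbounds for spectral sparsification. *SODA*, 2018.
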